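# Deconvolution from Normal Replicates with Unbounded, Signal-Dependent Variances: Minimax Rates and the Exponent 2/π

Claude

*Autonomous unpublished manuscript*

**Abstract** We study estimation of the density of a variable that is measured $m\ge 2$ times on each of $n$ subjects. Errors are normal, with a subject-specific variance that is unknown, unbounded and arbitrarily dependent on the variable being measured. We construct a deconvolution estimator from Bessel functions of imaginary order. It attains the minimax rate over Sobolev classes under every tail bound on the variances that satisfies a mild regularity condition. For rapidly varying tails, such as gamma or lognormal tails, we find the exact asymptotic risk. When $m$ is fixed, this is the risk that would be attained with known variances and only $n^{2/\pi}$ subjects. For regularly varying tails we prove the same equivalence for estimating the characteristic function. When $m/\log n$ has a finite limit, the exponent is an explicit function of that limit and increases from $2/\pi$ toward 1.

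**Keywords** Bessel function · Deconvolution · Heteroscedasticity · Measurement error · Minimax risk · Replicate measurements

## 1 Introduction

Let $(X_r,\sigma_r)$, $r=1,\ldots,n$, be independent copies of an unobservable pair $(X,\sigma)$ with $\sigma>0$. We wish to estimate the density $f$ of $X$ from

$$W_{r,j}=X_r+\sigma_rZ_{r,j},\qquad j=1,\ldots,m,\quad m\ge2, \tag{1}$$

where the $Z_{r,j}$ are independent $N(0,1)$ variables, independent of the pairs. The dependence between $X$ and $\sigma$ is unrestricted, and $\sigma$ need not be bounded. Mixture models of this kind go back to Kiefer and Wolfowitz (1956), and Gu and Koenker (2017) use them in empirical Bayes analysis.

Deconvolution is well understood when the errors are unrelated to $X$. For a known constant variance and a density with $\beta$ derivatives, the best squared error has order $(\log n)^{-\beta}$ (Carroll and Hall 1988; Stefanski and Carroll 1990; Fan 1991). Exact constants for supersmooth errors appear in Efromovich (1997) and Butucea and Tsybakov (2008). Unequal or unknown error distributions can be handled by pooling information across subjects (Delaigle and Meister 2008; Delaigle et al. 2008; Nghiem and Potgieter 2018; Capitao-Miniconi et al. 2024). These methods use a factorization of the characteristic function that fails when $\sigma$ depends on $X$.

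Less is known under dependence. Staudenmayer et al. (2008) model the variance as a function of $X$. The estimator of McIntyre and Stefanski (2011) needs no variance model, because it is unbiased for a kernel estimator conditionally on each subject's parameters. However, its integrated variance is infinite when $\sigma^2$ is lognormal or inverse gamma. Recent rate results assume variances that are known and bounded (Kim and Sen 2026), or allow general errors with bounded variance (Liu 2027). We know of no minimax theory for (1) with unbounded variances, and of no result that measures what is lost by not knowing them.

We address both questions. Let $m=m_n$ satisfy $m/\log n\to\mu\in[0,\infty)$. Put $\rho=2/\pi$ if $\mu=0$, which includes every fixed $m$. If $\mu>0$, put

$$\rho=\mu(\sec\theta-1),\quad\text{where }\theta\in(0,\pi/2)\text{ solves }\ \mu(\theta\tan\theta+\log\cos\theta)=1. \tag{2}$$

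Then $\rho$ is the average of $z^{-1}\sin z$ over $(0,\theta)$ with weight $z\sec^2z$, so it increases from $2/\pi$ to 1 as $\mu$ increases. Our results are as follows.

* One estimator of the characteristic function, constructed without knowledge of the law of $(X,\sigma)$, removes the measurement error at frequency $t$ from all subjects with $t^2\sigma^2/m\le(1-\varepsilon)\rho\log n$, up to a polynomially small remainder (Theorem 2.2.1).
* Under a regular tail bound $P(\sigma>s)\le G(s)$, the resulting density estimator is rate optimal (Theorem 3.2.1). For tails $s^{-p}$ and fixed $m$, the rate is $(\log n)^{-2\beta p/(2\beta+2p+1)}$.
* A sample of $n$ subjects with unknown variances has the same asymptotic minimax risk as $n^\rho$ subjects with known variances. We prove this for the density when $G$ is rapidly varying (Corollary 3.2.2), and for the characteristic function when $G$ is regularly varying (Theorem 4.1).

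In these last two problems, therefore, ignorance of the variances raises the required sample size to the power $\pi/2$. Further replication does not change this power until $m$ is of order $\log n$.

Section 2 constructs the estimator. Section 3 derives the minimax integrated squared error, and Sect. 4 treats the characteristic function.

### 1.1 Background

Write $\ell=\log n$, $a=(m-1)/2$, $V=\sigma^2/m$ and $\Phi(t)=Ee^{itX}$. Let $\varphi_v$ be the $N(0,vI_{m-1})$ density, and let $\Lambda$ be a gamma variable with shape $a$ and scale 1. Positive constants $c,C,\ldots$ do not depend on $n$, and inequalities involving $n$ are asserted for large $n$.

A subject's measurements are equivalent to their mean $\overline W$ and a vector $D$ of $m-1$ orthonormal contrasts divided by $\sqrt m$. Given $(X,\sigma)$, these are independent, $\overline W\sim N(X,V)$, and $D$ has density $\varphi_V$. For a frequency $t$, put $u=t^2V/2$. Then $|tD|^2/4$ is distributed as $u\Lambda$, and

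$$E\{e^{it\overline W}h(tD)\mid X,\sigma\}=e^{itX}\chi(u),\qquad \chi(u)=e^{-u}E\{h(tD)\mid\sigma\}. \tag{3}$$

McIntyre and Stefanski (2011) take $h(d)={}_0F_1(;a;|d|^2/4)$, which gives $\chi\equiv1$. By their Eq. 26, its second moment for fixed $m$ is $e^{\{4+o(1)\}u}$ as $u\to\infty$. With a known variance one would multiply by $e^u$, whose square is $e^{2u}$. We show that approximate unbiasedness allows the coefficient 4 to be replaced by $\pi$. Trading exact unbiasedness for a bounded estimator is a familiar device in other mixture problems; see, for example, Polyanskiy et al. (2017).

## 2 The deconvolution estimator

### 2.1 Singular functions

The map $h\mapsto\chi$ sends Bessel functions of imaginary order to Whittaker functions. The underlying integral is tabulated (Gradshteyn and Ryzhik 2007, 6.643), and the same functions diagonalize classical Hankel operators (Rosenblum 1958; Yafaev 2010). We derive what we need from their differential equations, which gives bounds that are uniform in $m$.

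**Lemma 2.1.1** *Let $q(z)=2e^z$ or $q(z)=e^{2z}+(m-2)e^z$. Let $\tau\ge2$, define $z_0$ by $q(z_0)=\tau^2$, and put $Q=(q-\tau^2)^{1/2}$ on $[z_0,\infty)$. The bounded real solutions of $F''=(q-\tau^2)F$ are the multiples of one solution $F$ with the following properties.*

(a) *$F(z)=\cos(\tau z+\gamma)+o(1)$ as $z\to-\infty$, for some $\gamma$. Also $|F|\le2\tau$ and $|F'|\le\tau$ everywhere.*

(b) *$F>0$ on $[z_0,\infty)$, and $F(z_0)\ge1/(4\tau)$.*

(c) *$Q(z)\le-F'(z)/F(z)\le Q(z+\eta)+1/\eta$ for $z\ge z_0$ and $\eta>0$.*

*Proof* In both cases $q\le q'\le2q$. On $[z_0,\infty)$ the equation has a positive nonincreasing solution and an unbounded solution. Since $q$ is integrable at $-\infty$, every nonzero solution is asymptotic there, together with its derivative, to a nonzero sinusoid. For these standard facts see Hartman (1964, Chap. XI). Let $F$ be the first solution, scaled so that its sinusoid has amplitude 1.

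On $(-\infty,z_0]$, the function $F'^2+(\tau^2-q)F^2$ has derivative $-q'F^2$ and so decreases from $\tau^2$. Hence $|F'|\le\tau$ there, and $F^2\le2$ where $q\le\tau^2/2$. The rest of this interval has length at most $\log2$, so $|F|\le2\tau$. Beyond $z_0$, $F$ is positive, convex and nonincreasing. This proves (a).

On $[z_0,\infty)$, the function $\kappa=-F'/F\ge0$ satisfies $\kappa'=\kappa^2-Q^2$. If $\kappa(z)<Q(z)$, then $\kappa$ eventually becomes negative, which is impossible. If $\kappa(z)>Q(z+\eta)+1/\eta$, then $\kappa_1=\kappa-Q(z+\eta)$ satisfies $\kappa_1'\ge\kappa_1^2$ on $[z,z+\eta]$ and becomes infinite there, which is also impossible. This proves (c).

Finally, $F^2+F'^2/(\tau^2-q)$ has derivative $q'F'^2/(\tau^2-q)^2$ on $(-\infty,z_0)$, and so increases from 1. Thus $F^2+F'^2\ge1$ where $q=\tau^2-1$. The interval from this point to $z_0$ has length at most $\log(4/3)$, and on it $(F^2+F'^2)'\ge-(F^2+F'^2)$. Hence $F^2+F'^2\ge3/4$ at $z_0$. Part (c) with $\eta=1/2$ gives $\kappa(z_0)\le3\tau$, and (b) follows. □

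Let $k(y)=F(\log y)$ for the first choice of $q$, and $\psi(u)=F(\log u)$ for the second. By Bessel's equation, $k(y)$ is a multiple of the modified Bessel function $K_{2i\tau}(\sqrt{8y})$, which is real and bounded. Put

$$\psi_0(u)=e^{-u}\psi(u),\qquad \lambda=|E\Lambda^{i\tau}|=|\Gamma(a+i\tau)|/\Gamma(a).$$

**Lemma 2.1.2** *For $u,y>0$, with signs that do not depend on $u$ or $y$,*

$$e^{-u}Ek(u\Lambda)=\pm\lambda\psi(u),\qquad E\psi_0(y/\Lambda)=\pm\lambda k(y). \tag{4}$$

*Proof* Let $\partial$ denote differentiation with respect to the logarithm of the argument. We use the integration by parts formula $E\{\Lambda g(\Lambda)\}=E\{(a+\partial)g(\Lambda)\}$. Lemma 2.1.1(a) justifies its use below, as well as differentiation under the expectations.

Since $(\partial^2+\tau^2)k=2yk$, the function $A(u)=Ek(u\Lambda)$ satisfies $(\partial^2+\tau^2)A=2u(a+\partial)A$. Therefore

$$(\partial^2+\tau^2)(e^{-u}A)=\{u^2+(2a-1)u\}e^{-u}A,$$

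which is the equation for $\psi$.

That equation can also be written $(\partial^2+\tau^2)\psi_0=2(a-\partial)(u\psi_0)$. Evaluate it at $u=y/\Lambda$, and integrate by parts with $g(\Lambda)=(y/\Lambda)\psi_0(y/\Lambda)$. This shows that $A^*(y)=E\psi_0(y/\Lambda)$ satisfies $(\partial^2+\tau^2)A^*=2yA^*$, which is the equation for $k$.

Both left sides in (4) are bounded, so they are multiples of $\psi$ and $k$, respectively. By dominated convergence, each is asymptotic at 0 to a sinusoid in the logarithm of its argument, with amplitude $\lambda$. This identifies the multiples. □

Now take $\tau=\alpha\ell$ for a fixed $\alpha>0$, and let $u_0>0$ solve $u_0^2+(m-2)u_0=\tau^2$. The product formula $\lambda^{-2}=\prod_{j\ge0}\{1+\tau^2/(a+j)^2\}$ and comparison with an integral give the first of the relations

$$\lambda^2=n^{-I(\alpha)+o(1)},\qquad 2u_0/\ell\to S(\alpha), \tag{5}$$

where

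$$I(\alpha)=\int_{\mu/2}^\infty\log(1+\alpha^2/z^2)\,dz,\qquad S(\alpha)=(\mu^2+4\alpha^2)^{1/2}-\mu .$$

Both functions are continuous and strictly increasing. Define $\alpha_*$ by $I(\alpha_*)=1$. If $\mu=0$, then $I(\alpha)=\pi\alpha$ and $S(\alpha)=2\alpha$. If $\mu>0$, the substitution $2\alpha=\mu\tan\theta$ gives the expressions in (2). In both cases,

$$S(\alpha_*)=\rho. \tag{6}$$

The function $\psi$ oscillates to the left of $u_0$. The next lemma shows that a small exponential tilt turns it, up to a negligible remainder, into a probability density just to the right of $u_0$. This one function yields both the estimator and the lower bounds.

**Lemma 2.1.3** *Fix $\alpha>0$ and $0<\delta<1/4$. Put $J=\int_0^\infty e^{\delta u}\psi(u)\,du$ and $\varpi(u)=e^{\delta u}\psi(u)/J$. Then $1\le J<\infty$, and $\varpi>0$ on $\mathcal W=[u_0,(1+2\delta)u_0]$. Moreover $\int_{\mathcal W^c}|\varpi|\le n^{-c}$ for some $c>0$.*

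*Proof* Let $J_+=\int_{u_0}^\infty e^{\delta u}\psi(u)\,du$. For $u\ge(1+\delta)u_0$, Lemma 2.1.1(c) gives

$$-\psi'(u)/\psi(u)\ge(1-u_0^2/u^2)^{1/2}\ge2\delta .$$

Thus $J_+$ is finite, and the part of it beyond $(1+2\delta)u_0$ is at most $e^{-\delta^2u_0}J_+$.

For $u_0\le u\le e^\eta u_0$, the same lemma gives

$$-\psi'(u)/\psi(u)\le\{\tau(e^{4\eta}-1)^{1/2}+1/\eta\}/u_0 .$$

Since $\tau/u_0$ is bounded and $u_0\to\infty$, this is at most $\delta/2$ for a small fixed $\eta$. Hence, for some $c_1>0$,

$$J_+\ge\frac{e^{\delta u_0}}{4\tau}\int_0^{\eta u_0}e^{\delta v/2}\,dv\ge n^{c_1}e^{\delta u_0}.$$

On the other hand, $\int_0^{u_0}e^{\delta u}|\psi(u)|\,du\le2\tau u_0e^{\delta u_0}$. It follows that $J/J_+\to1$, and the assertions follow. □

### 2.2 Definition and risk bound

Fix $0<\delta<1/4$ and put $\tau=(1-\delta)\alpha_*\log n$. For fixed $m$ this is $(1-\delta)\pi^{-1}\log n$. Let $\xi=\sqrt{2\mathcal E}\,Z$, where $\mathcal E$ is standard exponential and $Z\sim N(0,I_{m-1})$ is independent of $\mathcal E$. Define

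$$h(d)=\frac{EK_{2i\tau}\big(\sqrt{2/(1-\delta)}\,|d+\xi|\big)}{EK_{2i\tau}\big(\sqrt{2/(1-\delta)}\,|\xi|\big)}. \tag{7}$$

Our estimators are

$$\widehat\Phi(t)=\frac1n\sum_{r=1}^ne^{it\overline W_r}h(tD_r),\qquad 
\widehat f_T(x)=\frac1{2\pi}\int_{-T}^Te^{-itx}\widehat\Phi(t)\,dt. \tag{8}$$

Because $h$ is radial, they use only the sample mean and sample variance of each subject.

**Theorem 2.2.1** *Let $0<\varepsilon<1$. For every sufficiently small $\delta$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every law of $(X,\sigma)$ and every $t$,*

$$\{E|\widehat\Phi(t)-\Phi(t)|^2\}^{1/2}\le P\{t^2\sigma^2/m>(1-\varepsilon)\rho\log n\}+n^{-c}. \tag{9}$$

*Proof* The numerator of (7) is a multiple of $h_0(d)=Ek[|d+\xi|^2/\{4(1-\delta)\}]$. Given $\sigma$ and $\mathcal E$, the variable $|tD+\xi|^2/4$ is distributed as $(u+\mathcal E)\Lambda$. By (4),

$$e^{-u}E\{h_0(tD)\mid\sigma\}=\int_u^\infty e^{-v}Ek\Big(\frac{v\Lambda}{1-\delta}\Big)dv=\pm\lambda(1-\delta)J\int_{u/(1-\delta)}^\infty\varpi(v)\,dv .$$

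Setting $u=0$ gives $h_0(0)=\pm\lambda(1-\delta)J\ne0$. Thus (7) is well defined, and in the notation of (3),

$$|h|\le3\tau/\lambda,\qquad 1-\chi(u)=\int_0^{u/(1-\delta)}\varpi(v)\,dv .$$

By Lemma 2.1.3, $|1-\chi(u)|\le\mathbf 1\{u>(1-\delta)u_0\}+2n^{-c}$. By (5) and (6), $2(1-\delta)u_0\ge(1-\varepsilon)\rho\ell$ when $\delta$ is small. This bounds the bias. The variance is at most $9\tau^2/(n\lambda^2)$, which is bounded by a negative power of $n$ because $I\{(1-\delta)\alpha_*\}<1$. Reducing $c$ gives (9). □

If the variances are observed, replacing $h(tD)$ by $e^u\mathbf 1\{2u\le(1-\varepsilon)\ell\}$ gives (9) with 1 in place of $\rho$.

## 3 Mean integrated squared error

### 3.1 Undetectable variance mixtures

We first construct a signed mixture of variances that is nearly a probability distribution concentrated just above the threshold in (9), but whose effect on the data is smaller than $n^{-1/2}$.

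**Lemma 3.1.1** *Let $0<\varepsilon<1$. There are constants $c>0$, $M\ge3$ and $C_j$, and smooth functions $\zeta_1,\zeta_2$ on $(0,\infty)$ vanishing beyond $3\ell$, such that $\zeta=\zeta_1+\zeta_2$ has integral 1 and the following hold.*

(a) *$\zeta_1\ge0$, and $\zeta_1$ vanishes outside $[\rho\ell/2,(1+\varepsilon)\rho\ell/2]$.*

(b) *$|\zeta_1^{(j)}|\le C_j\ell^{-j-1}$ and $|\zeta_2^{(j)}|\le C_jn^{-c}\ell^{-j-1}$ for all $j\ge0$.*

(c) *For every $d\ne0$,*

$$\Big|\int e^{-u}\zeta(u)\varphi_{2u}(d)\,du\Big|\le n^{-1/2-c}\int_0^{M\ell}\varphi_{2u}(d)\,du. \tag{10}$$

*Proof* Take $\delta$ small and apply Lemma 2.1.3 with $\alpha=(1+\delta)\alpha_*$, so that $I(\alpha)>1$. Put

$$\zeta_0(u)=\frac{\varpi\{u/(1+\delta)\}}{1+\delta}\mathbf 1(u\le2\ell),\qquad 
\phi(u)=e^{-u}\zeta_0(u)=\frac{\psi_0\{u/(1+\delta)\}}{(1+\delta)J}\mathbf 1(u\le2\ell).$$

We have $|\phi|\le2\tau$, and the truncation changes $\phi$ by at most $2\tau/n$. The second identity in (4) and (5) therefore give, for some $0<c<1/8$ and all $y>0$,

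$$|E\phi(y/\Lambda)|\le2\tau(\lambda+1/n)\le n^{-1/2-4c}. \tag{11}$$

We claim that, for a large constant $M_0\ge16$ and all $y>0$,

$$|E\phi(y/\Lambda)|\le n^{-1/2-2c}P(y/\Lambda\le M_0\ell). \tag{12}$$

Since $a\ge1/2$, we have $c_0e^{-2v}\le P(\Lambda\ge v)\le2^ae^{-v/2}$ for an absolute constant $c_0>0$. If $y\le cM_0\ell^2/2$, the probability in (12) is at least $c_0n^{-c}$, and (11) suffices. For larger $y$,

$$\frac{|E\phi(y/\Lambda)|}{P(y/\Lambda\le M_0\ell)}\le\frac{2\tau2^a}{c_0}\exp\Big(-\frac y{4\ell}+\frac{2y}{M_0\ell}\Big)\le\frac{2\tau2^a}{c_0}\,n^{-cM_0/16}.$$

Since $a=O(\ell)$, this is at most $1/n$ when $M_0$ is large. This proves (12).

For any bounded function $\phi$ with bounded support, Fubini's theorem gives

$$\int\phi(u)\varphi_{2u}(d)\,du=\frac{\Gamma(a)}{(4\pi)^a}\int_{|d|^2/4}^\infty y^{-a}E\phi(y/\Lambda)\,dy .$$

Apply this both to our $\phi$ and to the indicator of $(0,M_0\ell]$. By (12), inequality (10) holds for $\zeta_0$ with constants $2c$ and $M_0$.

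It remains to smooth $\zeta_0$. Rescale a fixed smooth probability density with support in $(0,1)$ to the interval $(0,\delta\ell)$. Let $\zeta$ be its convolution with $\zeta_0$, divided by $\int\zeta_0=1+o(1)$. Because $\varphi_{2u}*\varphi_{2v}=\varphi_{2(u+v)}$, shifting $\zeta_0$ to the right by $v$ convolves the integral on the left of (10) with $e^{-v}\varphi_{2v}$. Hence (10) holds for $\zeta$ with $M=M_0+1$.

Let $\zeta_1$ be the contribution to $\zeta$ from the restriction of $\varpi$ to $\mathcal W$, and let $\zeta_2$ be the rest. For small $\delta$, (a) follows from (5) and (6). Part (b) follows from Lemma 2.1.3 by placing the derivatives on the smoothing density, after reducing $c$ if necessary. □

There is an immediate analogue for observed variances. Take $\zeta_2=0$, and let $\zeta_1$ be a smooth density rescaled to $[(1+\varepsilon/2)\ell/2,(1+\varepsilon)\ell/2]$. Then (a) and (b) hold with $\rho=1$, and (10) is replaced by

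$$|e^{-u}\zeta(u)|\le n^{-1/2-c}\mathbf 1(u\le M\ell). \tag{13}$$

### 3.2 Minimax risk

Let $G$ be continuous, positive and nonincreasing on $[0,\infty)$, with $G(0)=1$ and $G(s)\to0$. Assume that, for some constant $C_0$,

$$G(2s)\ge G(s)^{C_0}\quad\text{for all large }s. \tag{14}$$

This holds for the tail of $\sigma$ when $\sigma^2$ is Pareto, inverse gamma, lognormal, gamma or Weibull. In the last three cases $G$ is also *rapidly varying*, meaning that $G(bs)/G(s)\to0$ as $s\to\infty$ for every $b>1$.

Fix $\beta,L>0$. Let $\mathcal P$ consist of all laws of $(X,\sigma)$ for which $X$ has a density $f$ and

$$P(\sigma>s)\le G(s)\ \text{ for all }s,\qquad \|f\|_\beta^2=\frac1{2\pi}\int|t|^{2\beta}|\Phi(t)|^2dt\le L. \tag{15}$$

Write $\|\cdot\|$ for the $L^2$ norm, and put $R_n=\inf_{\widetilde f}\sup_{\mathcal P}E\|\widetilde f-f\|^2$. Let $R_n^*$ be the same quantity when $\sigma_1,\ldots,\sigma_n$ are also observed. For $N>0$, let $T(N)$ be the unique positive solution of

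$$G(\sqrt N/T)=T^{-\beta-1/2}. \tag{16}$$

**Theorem 3.2.1** *Assume (14) and $m/\log n\to\mu<\infty$, and let $T_n=T(\rho m\log n)$. Then*

$$R_n\asymp T_n^{-2\beta}.$$

*If $G$ is also rapidly varying, then*

$$R_n\sim L\,T_n^{-2\beta}.$$

*With suitable $\delta$ and $T$, the estimator (8) attains the rate, and in the rapidly varying case it comes arbitrarily close to the constant. Both displays hold for $R_n^*$ with $\rho$ replaced by 1.*

*Proof* Put $s_n=(\rho m\ell)^{1/2}/T_n$, so that $T_nG(s_n)^2=T_n^{-2\beta}$. Since $G$ is positive and tends to 0, both $s_n$ and $T_n$ tend to infinity. Both are therefore $O(\ell)$. By (14), for every fixed $b$ there is a $C$ such that

$$G(bs_n)\ge\ell^{-C}. \tag{17}$$

Fix $0<\varepsilon<1$.

*Upper bound.* Take $T=(1-\varepsilon)T_n$. Parseval's identity and (9) give

$$E\|\widehat f_T-f\|^2\le LT^{-2\beta}+\frac T\pi\big\{G\big(s_n/\sqrt{1-\varepsilon}\big)+n^{-c}\big\}^2 .$$

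The second term is $O(T_n^{-2\beta})$, and it is $o(T_n^{-2\beta})$ under rapid variation. Since $\varepsilon$ is arbitrary, both upper bounds follow.

*A perturbation.* For the lower bound, take $T=(1+\varepsilon)T_n$ and let $\zeta$ be as in Lemma 3.1.1. Fix a real smooth function $g_0$, supported in $(0,1)$, with $\int g_0^2=\pi$. For $\omega,\eta\in(0,1)$, to be chosen below, let $g$ have Fourier transform

$$\Phi_g(t)=\eta\,g_0\{(|t|-T)/(\omega T)\}.$$

Then $\|g\|^2=\eta^2\omega T$. Define a real signed density for $(X,V)$ by

$$\nu(x,v)=\frac1{2\pi}\int e^{-itx}\,\Phi_g(t)\,\frac{t^2}2\,\zeta(t^2v/2)\,dt .$$

Its marginals are $\int\nu\,dv=g$ and $\int\nu\,dx=0$.

Let $U_1$ and $U_2$ be the uniform densities on $(0,v_1)$ and $(0,v_2)$, where $v_1=(1+\varepsilon)\rho\ell/T^2$ and $v_2=2M\ell/T^2$. By Lemma 3.1.1(a,b), the $j$th derivative in $t$ of $\Phi_g(t)(t^2/2)\zeta(t^2v/2)$ is bounded by a constant times $\eta(\omega T)^{-j}\{U_1(v)+n^{-c}U_2(v)\}$. Integration by parts gives, for each $j$,

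$$|\nu(x,v)|\le C_j'\,\eta\,\omega T(1+\omega T|x|)^{-j}\{U_1(v)+n^{-c}U_2(v)\}, \tag{18}$$

where $C_j'$ does not depend on $\omega$ or $\eta$.

*Two laws in $\mathcal P$.* Let $w_b(x)=b/\{\pi(1+b^2x^2)\}$. By (18) with $j=2$, there is a constant $C_*\ge1$, free of $\omega$ and $\eta$, such that $|\nu|\le B$, where

$$B(x,v)=C_*\eta\,w_{\omega T}(x)\{U_1(v)+n^{-c}U_2(v)\}+n^{-c/2}w_1(x)U_2(v).$$

Put $s_n'=(mv_1)^{1/2}=s_n/\sqrt{1+\varepsilon}$, and choose $\eta$ so that

$$\|g\|^2=\min\Big\{(1-\varepsilon)LT^{-2\beta},\ \frac{\omega T\,G(s_n')^2}{4C_*^2}\Big\}. \tag{19}$$

Then $C_*\eta\le G(s_n')/2$, so by (17) the total mass $b_n$ of $B$ is at most $G(s_n')$. The mass of $B$ on $\{\sigma>s_n'\}$ is at most $2n^{-c/2}$, and it lies below $\sigma=(mv_2)^{1/2}=O(s_n)$. Using (17) again, $B$ gives mass at most $\min\{b_n,G(s)\}$ to $\{\sigma>s\}$ for every $s$.

Add to $B\pm\nu$ a common product measure of mass $1-b_n$. Let its $X$-marginal be proportional to $w_\omega$, and let its mass on $\{\sigma>s\}$ be $\{G(s)-b_n\}_+$. The resulting probability laws $\Pi_\pm$ satisfy the tail bound in (15).

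Their $X$-densities satisfy $f_+-f_-=2g$. Since $\|w_b\|_\beta$ is proportional to $b^{\beta+1/2}$,

$$\|f_\pm\|_\beta\le\{(1+\omega)^\beta+C\omega^\beta\}T^\beta\|g\|+C\omega^{\beta+1/2}+o(1),$$

with $C$ free of $\omega$. By (19), a sufficiently small fixed $\omega$ makes this at most $\sqrt L$. Thus $\Pi_\pm\in\mathcal P$.

*Indistinguishability.* Let $p_B$ and $\Delta$ be the densities of $(\overline W,D)$ generated by $B$ and $\nu$. Then

$$\Delta(z,d)=\frac1{2\pi}\int e^{-itz}\Phi_g(t)\int e^{-u}\zeta(u)\varphi_{2u/t^2}(d)\,du\,dt .$$

Put $\bar p(d)=\int U_2(v)\varphi_v(d)\,dv$. By (10), rescaled in $d$, the inner integral is at most $4M\ell n^{-1/2-c}\bar p(d)$ in absolute value for $T\le|t|\le2T$. Also $\int|\Phi_g|=O(\ell)$. This gives the first of the bounds

$$|\Delta(z,d)|\le C\ell^2n^{-1/2-c}\bar p(d),\qquad p_B(z,d)\ge\frac{n^{-c/2}\,\bar p(d)}{\pi(1+z^2+v_2)}.$$

The second follows by applying Jensen's inequality to the last term of $B$. Since $v_2=O(\ell)$,

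$$\int_{|z|\le n^{c/3}}\Delta^2/p_B\le C\ell^4n^{-1-c/2}=o(1/n).$$

By (18) with $j$ large and the normal tail bound, $\int_{|z|>n^{c/3}}|\Delta|=o(1/n)$ as well.

Now $(\sqrt{p_B+\Delta}-\sqrt{p_B-\Delta})^2\le2\min(\Delta^2/p_B,|\Delta|)$, and adding a common measure cannot increase Hellinger distance. The squared Hellinger distance between the two laws of one subject's data is therefore $o(1/n)$. Hence the total variation distance between the two laws of the whole sample tends to 0.

For any $\widetilde f$ we have $\|\widetilde f-f_+\|^2+\|\widetilde f-f_-\|^2\ge2\|g\|^2$. It follows that

$$R_n\ge\{1-o(1)\}\|g\|^2 .$$

Both terms in (19) are at least a constant times $T_n^{-2\beta}$. Under rapid variation $G(s_n')/G(s_n)\to\infty$, so the first term is eventually the minimum. Letting $\varepsilon\to0$ gives the exact constant.

*Observed variances.* For the upper bound, use the estimator described after Theorem 2.2.1. For the lower bound, $(\overline W,V)$ is sufficient. Repeat the argument with $\rho=1$, with (13) in place of (10), and with $U_2(v)$ in place of $\bar p(d)$. □

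**Corollary 3.2.2** *Under the conditions of Theorem 3.2.1, with $G$ rapidly varying and the same $m$ in all experiments,*

$$R_n\sim R^*_{\lfloor n^\rho\rfloor},\qquad R_n/R_n^*\to\rho^{-\beta}.$$

*The first relation fails for every other positive exponent.*

*Proof* It suffices to show that $T(N')/T(N)\to\sqrt\gamma$ whenever $N\to\infty$ and $N'/N\to\gamma>0$. By symmetry, suppose $N'\le N$. Put $s=\sqrt N/T(N)$ and $s'=\sqrt{N'}/T(N')$. By (16), $T(N')\le T(N)$ and $s'\le s$, so $T(N')/T(N)\ge(N'/N)^{1/2}$. Thus $G(s')/G(s)$ is bounded, and rapid variation forces $s'/s\to1$. □

#### 3.2.1 Fixed number of replicates

Let $m$ be fixed. For $G(s)=\min(1,s^{-p})$, solving (16) gives

$$R_n\asymp(\log n)^{-2\beta p/(2\beta+2p+1)}.$$

For $G(s)=e^{-s^2}$, the tail corresponding to exponentially distributed variances,

$$R_n\sim L\Big\{\frac{\pi(2\beta+1)\log\log n}{8m\log n}\Big\}^{\beta}.$$

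Because $s_n\to\infty$, the classical rate $(\log n)^{-\beta}$ is unattainable for every $G$ considered here.

Two restrictions should be noted. For polynomial tails we have determined the order of $R_n$ but not its constant. Also, the lower bound uses a small fraction of subjects with very large variances, so it does not give the exponent when $\sigma$ has a known finite bound.

## 4 Estimating the characteristic function

For polynomial tails, the exact cost of unknown variances can be found at a single frequency. The result also shows that the threshold in (9) cannot be raised by any estimator.

**Theorem 4.1** *Let $G$ be as in Sect. 3.2 and regularly varying with index $-p<0$. Let $m/\log n\to\mu<\infty$, and fix $t\ne0$. With the supremum taken over all laws satisfying $P(\sigma>s)\le G(s)$ for all $s$,*

$$\inf_{\widetilde\Phi}\ \sup E|\widetilde\Phi-\Phi(t)|^2\sim G\big(\sqrt{\rho m\log n}/|t|\big)^2 .$$

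*If the variances are observed, the same holds with $\rho$ replaced by 1.*

*Proof* The upper bound follows from (9) and regular variation.

For the lower bound, take $\zeta$ from Lemma 3.1.1 and put

$$s'=\{(1+\varepsilon)\rho m\ell\}^{1/2}/|t|,\qquad \eta=(1-\varepsilon)G(s').$$

We first specify two laws for $(\theta,u)$, where $\theta=tX\bmod2\pi$. Let $\delta_+$ and $\delta_-$ be the point masses at $0$ and $\pi$, and put

$$B_\pm=\eta\,\delta_\pm(d\theta)\,\zeta_1(u)\,du+\Big[\frac\eta\pi\{|\zeta_2(u)|\pm\zeta_2(u)\cos\theta\}+\frac{n^{-c/2}}{2\pi M\ell}\mathbf 1(u\le M\ell)\Big]d\theta\,du .$$

These positive measures have the same $u$-marginal. Their mass is $\eta+O(n^{-c/2})\le G(s')$. Their mass on $\{\sigma>s'\}$ is $O(n^{-c/2})$ and lies below $\sigma=O(s')$, where $G$ exceeds a negative power of $\ell$. As in Theorem 3.2.1, a common measure completes them to probability laws satisfying the tail bound. The two values of $\Phi(t)=Ee^{i\theta}$ differ by $2\eta\int\zeta=2\eta$.

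Consider the difference between the two densities of $(t\overline W\bmod2\pi,\ tD)$. Its $j$th Fourier coefficient in the angle vanishes for even $j$. For $j=\pm1$ it is $2\eta\int e^{-u}\zeta(u)\varphi_{2u}\,du$, and for the other odd $j$ it is $2\eta\int e^{-j^2u}\zeta_1(u)\varphi_{2u}\,du$. On the support of $\zeta_1$ we have $e^{-j^2u}\le n^{-j^2/\pi}$. Together with (10), this bounds the difference of the densities by

$$Cn^{-1/2-c}\int_0^{M\ell}\varphi_{2u}\,du .$$

Each density is at least $n^{-c/2}(2\pi M\ell)^{-1}\int_0^{M\ell}\varphi_{2u}\,du$. The squared Hellinger distance is therefore $O(\ell^2n^{-1-3c/2})=o(1/n)$.

To return to the line, put $X=(\theta+2\pi N)/t$, with $N$ independent and uniform on $\{1,\ldots,N_0\}$. For fixed $n$, as $N_0\to\infty$, the integer part of $t\overline W/(2\pi)$ can be replaced by an independent copy of $N$ with vanishing total variation error in the joint law of the data. We can thus choose $N_0$ so that the total variation distance between the two laws of the sample tends to 0. The minimax risk is then at least $\{1-o(1)\}\eta^2$. Letting $\varepsilon\to0$ proves the lower bound.

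For observed variances, make the substitutions described at the end of the proof of Theorem 3.2.1. □

Thus $n$ subjects with unknown variances are again equivalent to $n^\rho$ subjects with known variances. For fixed $m$, the ratio of the two risks at equal sample sizes tends to $(\pi/2)^p$. The two values of $\Phi(t)$ in the proof differ in their real parts. Under a polynomial tail bound, even $E\cos(tX)$ therefore cannot be estimated uniformly at any polynomial rate.
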